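# Drawing the Line: The Exact Cost of Estimating Tail Probabilities and Quantiles in Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When the members of a large population can be judged only through repeated noisy trials, how should $B$ trials be spent to learn what fraction clears a bar? This problem arises in infinite-armed bandits and in nested simulation. The best published mean squared error is $O(\log^2B/B)$. We determine the minimax error exactly. If the standardized means have a $\beta$-Hölder density $g$, it is

$$(1+o(1))\,\frac{c^2\,g(0)^2}{4(1+\beta)^2}\cdot\frac{\log^2B}{B},$$

where $c=1.3069\ldots$ maximizes a rescaled Dawson integral. Our algorithm attains this constant with unknown, non-Gaussian noise that varies between individuals. The lower bound holds even when the noise follows a known exponential family, and it shows that an optimal algorithm must stop at a $z$-score of $\pm c$. We also find the exact constant for quantiles. It depends on neither the quantile level nor the height of the density.

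> *"Art, like morality, consists in drawing the line somewhere."* – attributed to G. K. Chesterton

## 1 Introduction

Evaluating a population one noisy trial at a time is costly. An auditor reruns a language model to find the share of prompts that it fails more often than not. A crowdsourcing platform asks test questions to locate the accuracy of its top decile. A bank simulates each market scenario many times to find the chance of a large loss. Too few trials per individual bias the answer, and too many leave a small sample of individuals.

In this paper, we ask for the best way to divide such a budget. Successive allocation rules have lowered the mean squared error from order $B^{-2/3}$ [Gordy and Juneja, 2010] to nearly $B^{-4/5}$ [Broadie et al., 2011], and then to $\log^2B/B$ [Giles and Haji-Ali, 2019]. That work gives no matching lower bound, and it does not identify the optimal rule.

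Combining square-root stopping boundaries with a permutation-based correction, we give an algorithm for tail probabilities (§3) and prove that its leading constant cannot be improved (§4). We then obtain the exact constant for quantiles (§5). For example, with a Lipschitz density and noise variance $\sigma^2$, estimating any fixed quantile to root mean squared error $\epsilon$ takes $(0.427\ldots+o(1))\,\sigma^2\epsilon^{-2}\log^2(1/\epsilon)$ trials.

## 2 A Formal Model of Repeated Evaluation

This section defines the problem and reviews earlier work along the way. Logarithms are natural unless a base is shown. We let $\operatorname{sgn}x=1$ for $x>0$ and $\operatorname{sgn}x=-1$ otherwise.

**Infinite-armed bandits.** Each individual is an arm with a reward distribution $Q$, drawn independently from an unknown population $P$. The arm has mean $\theta$, standard deviation $\sigma$, and standardized mean $\delta=\theta/\sigma$. At each step, an algorithm pulls a new or a previously seen arm and observes an independent reward $Y\sim Q$. It may be adaptive and randomized, and it makes at most $B$ pulls. Placing the bar at zero, our first target is

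$$p=P(\theta>0).$$

**Regular populations.** Fix $\beta\in(0,1]$ and $M,\Lambda\ge2$. The class $\mathcal P$ consists of the populations with two properties.

- **(P1)** Almost every arm has $\sigma\ge1/\Lambda$ and $\mathbb E_Q(Y-\theta)^4\le\Lambda^4$.
- **(P2)** The variable $\delta$ has a density $g\le M$ with $|g(x)-g(x')|\le M|x-x'|^\beta$ for all $x,x'$.

The shape of $Q$ is otherwise arbitrary and may depend on $\theta$. Our algorithms know only $\beta$, $M$, and $\Lambda$.

**Nested simulation.** In simulation, arms are called scenarios and pulls are called inner samples. Gordy and Juneja [2010] optimize the uniform allocation, while Broadie et al. [2011] direct pulls toward borderline scenarios. The closest work to ours is that of Giles and Haji-Ali [2019]. They combine adaptive allocation with multilevel Monte Carlo [Heinrich, 2001; Giles, 2008] and reach error $\epsilon$ at cost $O(\epsilon^{-2}\log^2(1/\epsilon))$. Our conditions are modeled on theirs, with Hölder continuity and bounds on $\sigma$ added. We also use their idea of doubling-type screening within a telescoping sum, together with randomized levels in the style of Rhee and Glynn [2015]. For quantiles, Crépey et al. [2024] obtain cost $O(\epsilon^{-2}\log^{5/2}(1/\epsilon))$ by stochastic approximation.

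**Functionals of the population.** Wang et al. [2022] estimate the median of an infinite-armed bandit with $\tilde O(\epsilon^{-2.5})$ pulls. They state a matching lower bound under their own regularity conditions; by Theorem 3, such a bound cannot hold on our class. Lee and Valiant [2021] estimate the fraction of positive coins when a gap separates positive from negative ones. A recent preprint [arXiv:2612.50815] studies estimating the whole distribution of means under a measurement budget.

**Square-root boundaries.** Our constant comes from the rescaled Dawson integral

$$D(z)=e^{-z^2/2}\int_0^z e^{s^2/2}\,ds,\qquad D'(z)=1-zD(z).$$

The function $e^{z^2/2}D'(z)$ is even, equals 1 at zero, and has second derivative $-e^{z^2/2}$. It therefore has exactly one positive zero, $c=1.3069\ldots$. Thus $D$ increases on $[0,c]$, decreases afterward, and has maximum $D(c)=1/c$. We write

$$K_\beta=\frac{c^2}{4(1+\beta)^2}.$$

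The number $c$ is classical. It is the width at which the exit time of Brownian motion from $\pm c\sqrt t$ has a tail of order $t^{-1/2}$ [Breiman, 1967; Shepp, 1967]. It is also the sharp constant in an inequality of Davis [1976]. Our analysis uses Breiman's reduction to an Ornstein–Uhlenbeck process.

## 3 Counting Who Clears the Bar with STAR

Here we present Square-root Tiers with Audited Reshuffling (STAR). Its core is a stopping rule for a single path. For $|z|\le c$, define

$$\psi(z)=e^{z^2/2}D'(z),\qquad k(z)=\int_0^z e^{s^2/2}ds,\qquad \kappa=k(c)=e^{c^2/2}/c.$$

For $|z|>c$, let $\psi(z)=0$ and $k(z)=\kappa\operatorname{sgn}z$.

Take a continuous path $\omega$ on $[0,N]$, its $z$-score $Z_t=\omega(t)/\sqrt t$, and an independent uniform $U\in[0,1]$. The path is *admitted* if $U<\psi(Z_1)$; otherwise it stops at $\tau=1$. An admitted path *exits* at the first $\tau\in(1,N]$ with $|Z_\tau|=c$. If there is no such time, it *survives* and $\tau=N$. The rule reports

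$$F(\omega,U)=\frac1\kappa\left[k(Z_1)+\omega(\tau)\mathbf 1_{\text{exit}}+\sqrt N\,\frac{\kappa\operatorname{sgn}Z_N-k(Z_N)}{\psi(Z_N)}\,\mathbf 1_{\text{survive}}\right].\tag{1}$$

For Brownian motion with any drift, $F$ has the same mean as $\operatorname{sgn}\omega(N)$, although the rule rarely runs until time $N$ (Lemma 1).

---

**Algorithm 1: STAR**

**Require:** budget $B$; tier ratio $N\ge4$, a power of 4.

Let $b=\sqrt{\log N}$, and let $T$ be the least power of $N$ with $T\ge B^{1/(1+\beta)}$.

*Procedure* Tier($n$), run on a new arm:

1. Set $J\gets0$. For $j=\log_4n,\ldots,1$, take $m_j=n4^{-j}$ fresh rewards. If their sum exceeds $b\,2^{3j/4}\sqrt{m_j}$ in absolute value, set $J\gets j$ and leave the loop.
2. With probability $1-4^{-J}$, return 0.
3. Let $\hat\sigma$ be the empirical standard deviation of $n$ fresh rewards, clipped to $[1/\Lambda,\Lambda]$.
4. Take fresh rewards with linearly interpolated partial sums $S$, and let $\omega(t)=S_{nt}/(\hat\sigma\sqrt n)$. Stop after $\lceil n\tau\rceil$ pulls. Set $R\gets F(\omega,U)-\operatorname{sgn}\omega(1)$.
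5. With probability $1/N$, extend the sequence of line 4 to $Nn$ rewards. Form paths $\omega_1,\ldots,\omega_n$ from independent uniform reorderings of these rewards, and draw fresh uniforms $U_i$. Set $R\gets R+N\Delta$, where $\Delta=\operatorname{sgn}\omega(N)-\frac1n\sum_iF(\omega_i,U_i)$.
6. Return $4^JR$.

*Main loop.* While at least $2T$ pulls remain, make one pass:

7. Pull a new arm once and set $\Xi\gets\operatorname{sgn}Y$.
8. For each $n\in\{1,N,\ldots,T/N\}$ independently, with probability $n^{-1/2}$ add $\sqrt n\cdot\text{Tier}(n)$ to $\Xi$.

**Return** the average of $(1+\Xi)/2$ over all passes, clipped to $[0,1]$.

---

Tier($n$) estimates how the expected verdict changes when an arm is judged on $Nn$ rewards instead of $n$. It first discards most arms that are far from the bar, reweighting those it keeps (lines 1–2). It then applies the stopping rule (lines 3–4).

Since the rewards need not be Gaussian, the rule is biased. The audit in line 5 removes this bias exactly, because reordering the rewards preserves their joint law. The audit adds little variance, because a reshuffled path is close to a Brownian bridge, and the rule is unbiased on bridges.

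**Theorem 1.** *Let $N\to\infty$ sufficiently slowly with $B$, at a rate depending only on $\beta,M,\Lambda$. Then STAR makes at most $B$ pulls and, uniformly over $P\in\mathcal P$, its output satisfies*

$$\mathbb E(\hat p-p)^2\le\bigl(K_\beta\,g(0)^2+o(1)\bigr)\frac{\log^2B}{B}.$$

A practitioner does not need to know $g(0)$ to reach this bound. The stopping width is the same for every population, and smoothness determines only how many tiers are used.

## 4 No Better Place to Stop

We now show that the constant is optimal, even for an algorithm that knows the noise model. Call a population *exponential* if all its arms have the form

$$dQ_\xi(y)=e^{\xi y-A(\xi)}\,dQ_0(y).$$

Here $Q_0$ has mean zero and variance $\sigma_0^2$, and $\xi$ ranges over an open interval around zero on which $A$ is finite and $\delta$ is strictly increasing. Gaussian, Bernoulli, and Poisson rewards all have this form once the bar is subtracted.

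Let $t_i$ be the final number of pulls of arm $i$. Let $z_i$ be the sum of its rewards divided by $\sigma_0\sqrt{t_i}$.

**Theorem 2.** *Let $P_0\in\mathcal P$ be exponential. Suppose its density $g_0$ has $g_0(0)>0$ and satisfies (P2) with a constant smaller than $M$. For every large $B$ there is a prior on populations $P_\eta\in\mathcal P$, in the same exponential family, with $g_\eta(0)=g_0(0)$ and $\sup_\eta\|g_\eta-g_0\|_\infty\to0$, under which every algorithm satisfies*

$$\mathbb E(\hat p-p_\eta)^2\ \ge\ \frac{g_0(0)^2}{4(1+\beta)^2\,(\mathcal D+o(1))}\cdot\frac{\log^2B}{B},\qquad \mathcal D=\frac1B\,\mathbb E\sum_it_iD(z_i)^2 .$$

*The $o(1)$ term does not depend on the algorithm. Consequently:*

1. *Every algorithm has error at least $(K_\beta\,g_0(0)^2-o(1))\log^2B/B$ on some $P_\eta$.*
2. *Suppose an algorithm attains the bound of Theorem 1 on these populations, and fix $\zeta>0$. Under the prior, the expected share of its budget spent on arms with $\bigl||z_i|-c\bigr|>\zeta$ tends to zero.*

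The optimal rule leaves individual verdicts quite uncertain, since a $z$-score of 1.31 falls short of the usual significance thresholds. More caution is costly. We have $D(3)<0.394$, so an algorithm that spends nearly all its budget on arms ending at $|z_i|\ge3$ has at least 3.7 times the optimal error.

## 5 Setting the Bar on a Fixed Budget

Often the passing fraction $\alpha\in(0,1)$ is given and the bar is unknown. Let $p(x)=P(\theta>x)$. We seek the quantile $q$ with $p(q)=\alpha$.

The class $\mathcal Q$ consists of the populations satisfying (P1) and the following two conditions.

- The mean $\theta$ has a density $f$ obeying the bounds in (P2), with $f(q)\ge1/M$ and $|q|\le M$.
- For $|x-q|\le1/M$, the variable $(\theta-x)/\sigma$ has a density $g_x$ satisfying (P2), and $|g_x(0)-g_q(0)|\le M|x-q|^\beta$.

Let $\bar\sigma=g_q(0)/f(q)$. If all arms share one variance $\sigma^2$, then $g_x(\delta)=\sigma f(x+\sigma\delta)$. In that case $\bar\sigma=\sigma$, and the second condition only bounds the size and Hölder constant of $f$.

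Algorithm 2 makes a rough guess and refines it with Newton steps.

---

**Algorithm 2: Newton-STAR**

**Require:** budget $B$; level $\alpha$.

1. Pull $\lceil B^{1/3}\rceil$ arms $\lceil B^{1/3}\rceil$ times each. Let $\tilde p(x)$ be the fraction of their sample means above $x$.
2. Set $x\gets\inf\{x':\tilde p(x')\le\alpha\}$, $s\gets B^{-1/18}$, $I\gets[x-s,x+s]$, and $\hat f\gets(\tilde p(x-s)-\tilde p(x+s))/(2s)$.
3. Repeat $\lceil9/\beta\rceil$ times: run STAR on the rewards $Y-x$ with budget $\lfloor B/\log B\rfloor$, and replace $x$ by the projection of $x+(\hat p-\alpha)/\hat f$ onto $I$.
4. Make one more such update with all remaining budget.

**Return** $x$, clipped to $[-M,M]$.

---

**Theorem 3.** *Uniformly over $\mathcal Q$, Algorithm 2 satisfies*

$$\mathbb E(\hat q-q)^2\le\bigl(K_\beta\,\bar\sigma^2+o(1)\bigr)\frac{\log^2B}{B}.$$

*Conversely, take a population of Gaussian arms with common variance $\sigma^2$ that meets the conditions of $\mathcal Q$ with a constant smaller than $M$. Every algorithm has error at least $(K_\beta\,\sigma^2-o(1))\log^2B/B$ on some such Gaussian population in $\mathcal Q$ whose density is uniformly within $o(1)$ of the given one.*

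With exact observations, a sample quantile has variance proportional to $\alpha(1-\alpha)/f(q)^2$. Neither factor appears here. A sparse region yields fewer borderline arms, but the other arms are cheap to discard, and the two effects cancel to first order.

## 6 Conclusions & Discussion of Future Research

We determined the minimax error, including its constant, for tail probabilities and quantiles of a noisily observed population. The optimal stopping width is $1.3069\ldots$ standard errors. Within exponential families, not knowing the noise model costs nothing to first order for tail probabilities. A natural next step is to treat vector rewards and curved acceptance regions, where we expect a weighted perimeter to replace $g(0)$.

**Discussion.** The results are asymptotic, and STAR may approach its limit slowly. Its excess over the optimal constant is bounded by $O(1/\sqrt{\log N})+o(1)$, and we do not quantify how fast $N$ may grow. The algorithms need a known $\beta\le1$. Our lower bounds do not exclude a smaller constant for a known noise model outside the exponential families.

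## A Table of Symbols

| Symbol | Summary |
|---|---|
| $\theta,\sigma,\delta$ | Mean, standard deviation, and standardized mean of an arm |
| $f,g$ | Densities of $\theta$ and $\delta$ |
| $B,T$ | Total budget and horizon of the last tier |
| $n,N$ | Scale of a tier and ratio between tiers |
| $F,\tau$ | Report and stopping time of rule (1) |
| $G,\varphi,\Phi$ | A standard normal variable, its density, and its distribution function |
| $C$ | A constant depending only on $\beta,M,\Lambda$ |
| $C_N$ | A constant that may also depend on $N$ |

## B Proofs

Appendix B.1 analyzes STAR, Appendix B.2 proves the lower bound, and Appendix B.3 treats quantiles.

### B.1 STAR

Theorem 1 rests on two lemmas. In the first, $\mathbb E_y$ refers to Brownian motion $\omega$ with drift $y$, and

$$v_N(y)=\mathbb E_y\bigl(F-\operatorname{sgn}\omega(1)\bigr)^2.$$

**Lemma 1.** *We have $|F|\le C\sqrt N$. Under every drift, $F$ and $\tau$ are almost surely continuous at $(\omega,U)$, and*

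$$\mathbb E_y[F\mid\omega(N)]=\operatorname{sgn}\omega(N).\tag{2}$$

*Moreover,*

$$\int\mathbb E_y(\tau-1)\,dy=\kappa\log N,\qquad \int v_N(y)\,dy\le\frac{c^2}{\kappa}\log N+C\sqrt{\log N},\qquad\int y^2v_N(y)\,dy\le C.$$

*Proof.* On $[-c,c]$ we have $\psi=e^{z^2/2}-zk$, $\psi'=-k$, and

$$\psi''-z\psi'+\psi=0.$$

Integrating this equation over $[-c,c]$ gives $\int\psi=\kappa$. By concavity, $\psi(z)\ge1-|z|/c$. Also $\kappa-k(|z|)\le e^{c^2/2}(c-|z|)$. Hence the fraction in (1) is bounded, and $|F|\le C\sqrt N$.

Both $F$ and $\tau$ are continuous, for the uniform norm on paths, provided that $U\ne\psi(Z_1)$, that $Z_N\notin\{0,\pm c\}$, and that a path reaching the boundary crosses it immediately. These conditions hold almost surely. The last one follows from the strong Markov property and the law of the iterated logarithm.

*Survival.* Call the path alive at time $t$ if it was admitted and has not exited by $t$. We claim that

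$$\Pr(\text{alive at }t\mid Z_t=z)=t^{-1/2}\psi(z).\tag{3}$$

Brownian bridges do not depend on the drift, so take $y=0$. Then $\tilde Z_s=Z_{te^{-s}}$ is a stationary Ornstein–Uhlenbeck process with generator $\frac12(\partial_z^2-z\partial_z)$. By the differential equation, $e^{s/2}\psi(\tilde Z_s)$ is a martingale until $\tilde Z$ leaves $(-c,c)$, at which point it vanishes. Optional stopping at $s=\log t$ gives

$$\psi(z)=\sqrt t\;\mathbb E\bigl[\psi(Z_1)\mathbf 1\{|Z|<c\text{ on }[1,t]\}\bigm|Z_t=z\bigr],$$

which is (3). It follows that

$$\int\mathbb E_y(\tau-1)\,dy=\int_1^Nt^{-1/2}\int\mathbb E\,\psi(y\sqrt t+G)\,dy\,dt=\kappa\log N.$$

*The exit law.* With zero drift, (3) shows that the path is alive at $t$ with probability $t^{-1/2}\mathbb E\psi(G)=2/(c\sqrt{2\pi t})$. By symmetry, the exit time has density $t^{-3/2}/(2c\sqrt{2\pi})$ on each side. Multiplying by the likelihood ratio $e^{\pm yc\sqrt t-y^2t/2}$, the density of exit at $\pm c\sqrt t$ under drift $y$ is

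$$\frac\kappa2\,t^{-3/2}\,\varphi(y\sqrt t\mp c),\qquad1<t<N.\tag{4}$$

*The mean.* Let $H(x)=\mathbb E\,k(x+G)$. Then

$$xH'(x)=x\int_{-c}^ce^{z^2/2}\varphi(z-x)\,dz=c\kappa\,[\varphi(x-c)-\varphi(x+c)].$$

Combining this with (4) gives

$$\mathbb E_y[\omega(\tau)\mathbf 1_{\text{exit}}]=\int_1^N\frac{d}{dt}H(y\sqrt t)\,dt=H(y\sqrt N)-H(y).$$

The first term in the bracket of (1) has mean $H(y)$. By (3), the third has mean $\kappa\,\mathbb E_y\operatorname{sgn}Z_N-H(y\sqrt N)$. Thus $\mathbb E_yF=\mathbb E_y\operatorname{sgn}\omega(N)$ for all $y$. The bounded function $\mathbb E_y[F\mid\omega(N)]$ does not depend on $y$, so completeness of the Gaussian location family gives (2).

*The second moment.* Write $\kappa(F-\operatorname{sgn}\omega(1))$ as the sum of $(k-\kappa\operatorname{sgn})(Z_1)$, the exit term, and the survival term. The first is bounded and vanishes for $|Z_1|\ge c$. By (3), the third has second moment at most $C\sqrt N\,\mathbb E\psi(y\sqrt N+G)$. Both second moments therefore have integral at most $C$ against $(1+y^2)\,dy$. For the exit term, (4) gives

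$$\int\mathbb E_y[\omega(\tau)^2\mathbf 1_{\text{exit}}]\,dy=c^2\kappa\log N,\qquad\int y^2\,\mathbb E_y[\omega(\tau)^2\mathbf 1_{\text{exit}}]\,dy=c^2\kappa(1+c^2)\int_1^N\frac{dt}{t^2}.$$

Minkowski's inequality finishes the proof. ∎

The next lemma uses two invariance principles.

- For a triangular array of row-wise i.i.d. standardized variables with uniformly bounded fourth moments, the rescaled partial-sum process converges weakly to Brownian motion [Prokhorov, 1956].
- Suppose each row of a deterministic array sums to zero, its sum of squares tends to 1, and its largest absolute entry tends to zero. Then its partial-sum process, taken in uniformly random order, converges weakly to a Brownian bridge [Billingsley, 1968, Theorem 24.1].

Let $p_n=\Pr(S_n>0)$, where $S_n$ is the sum of $n$ rewards from one new arm.

**Lemma 2.** *The output $X_n$ of Tier($n$) has mean $2(p_{Nn}-p_n)$. For fixed $N$, as $n\to\infty$ and uniformly over $\mathcal P$,*

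$$\sqrt n\,\mathbb EX_n^2\le\frac{c^2}{\kappa}g(0)\log N+C\sqrt{\log N}+o(1),$$

$$\frac{\mathbb E[\text{pulls}]}{\sqrt n}\le\kappa\,g(0)\log N+C\sqrt{\log N}+o(1).$$

*Proof.* Regard all variables of lines 3–5 as drawn, whether or not the algorithm reveals them. Then $X_n=WR$, where $W=4^J$ if the arm passes line 2 and $W=0$ otherwise.

Given $Q$, the variables $W$ and $R$ are independent and $\mathbb E_QW=1$. Given also $\hat\sigma$, each $(\omega_i,U_i)$ has the law of $(\omega,U)$. Hence $\mathbb E_QR=\mathbb E_Q[\operatorname{sgn}S_{Nn}-\operatorname{sgn}S_n]$, which proves the first claim.

Put $y=\delta\sqrt n$. By (P1), a sum of $m$ rewards satisfies

$$\Pr\nolimits_Q\bigl(|S_m-m\theta|\ge x\sqrt m\bigr)\le3\Lambda^4/x^4.\tag{5}$$

*The screen.* Let $b_j=b\,2^{3j/4}$. Since $\sqrt{m_j}|\theta|\le\Lambda|y|2^{-j}$, test $j$ fires with probability at most

$$\mathbf 1\{\Lambda|y|2^{-j}>b_j/2\}+\frac{C}{b_j^4}\le\frac{Cy^24^{-j}}{b_j^2}+\frac C{b_j^4}.$$

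Multiplying by $4^j$ and summing over $j$ yields

$$\mathbb E_QW^2=\mathbb E_Q4^J\le1+C(1+y^2)/b^2.\tag{6}$$

If $|\delta|>2\Lambda b_j/\sqrt{m_j}$, then by (5) test $j$ fails to fire with probability at most $C/(m_j\delta^2)^2$. Because $g\le M$, its probability of not firing on a random arm is at most $Cb_j/\sqrt{m_j}=Cb\,2^{7j/4}/\sqrt n$. For $j<\log_4n$, the event $J=j$ requires that test $j+1$ did not fire. Therefore

$$\mathbb E\,4^{-J}\le\frac1n+\frac{Cb}{\sqrt n}\sum_{j\ge0}2^{-j/4}\le\frac{Cb}{\sqrt n}.$$

Line 1 uses at most $\frac43n4^{-J}$ pulls. If reached, lines 3–5 use at most $4n+n\,\mathbb E_Q(\tau-1)$ pulls on average. Thus

$$\mathbb E[\text{pulls}]\le Cb\sqrt n+n\,\mathbb E(\tau-1).\tag{7}$$

*Arms far from the bar.* Suppose $y>0$; the other sign is symmetric. If $\omega(1)\ge c$ and $\omega(N)>0$, then $\tau=1$ and $F=\operatorname{sgn}\omega(1)=\operatorname{sgn}\omega(N)=1$. By (5) and $\hat\sigma/\sigma\le\Lambda^2$, this event fails with probability at most $C(1+|y|)^{-4}$. Jensen's inequality gives $\mathbb E_Q\Delta^2\le\mathbb E_Q(\operatorname{sgn}\omega(N)-F)^2$. Since $F$ is bounded,

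$$\mathbb E_QR^2+\mathbb E_Q(\tau-1)\le C_N(1+|y|)^{-4}.\tag{8}$$

*Arms near the bar.* Take any sequence $Q_n$ satisfying (P1) with $\delta(Q_n)\sqrt n\to y$. Then $\hat\sigma/\sigma\to1$ in probability, and $\omega$ converges weakly to Brownian motion with drift $y$. By Lemma 1 and the continuous mapping theorem,

$$\mathbb E_{Q_n}(F-\operatorname{sgn}\omega(1))^2\to v_N(y),\qquad\mathbb E_{Q_n}\tau\to\mathbb E_y\tau.$$

We next show that $\mathbb E_{Q_n}\Delta^2\to0$. With $d_i=\operatorname{sgn}\omega(N)-F(\omega_i,U_i)$,

$$\mathbb E\Delta^2=\tfrac1n\,\mathbb Ed_1^2+\left(1-\tfrac1n\right)\mathbb E\,d_1d_2.$$

Write $\omega_i(t)=\frac tN\omega(N)+\omega_i^\circ(t)$. The increments of $\omega_i^\circ$ are the $Nn$ numbers $(Y_j-\bar Y)/(\hat\sigma\sqrt n)$ in random order. These numbers sum to zero. By (P1), their sum of squares tends to $N$ and their largest absolute value tends to zero, both in probability.

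Given the rewards and $\hat\sigma$, the paths $\omega_1^\circ$ and $\omega_2^\circ$ are independent. Their conditional law converges in probability to that of a Brownian bridge on $[0,N]$. Hence $(\omega(N),\omega_1^\circ,\omega_2^\circ)$ converges to an independent triple, in which each $\omega_i$ is a Brownian motion with drift $y$. By (2),

$$\mathbb E\,d_1d_2\to\mathbb E_y\bigl(\operatorname{sgn}\omega(N)-\mathbb E_y[F\mid\omega(N)]\bigr)^2=0.$$

The audit term in $R$ has second moment $N\,\mathbb E\Delta^2\to0$, so $\mathbb E_{Q_n}R^2\to v_N(y)$. The sequence $Q_n$ was arbitrary, and the limits are continuous in $y$. The convergence of $\mathbb E_QR^2$ and $\mathbb E_Q\tau$ is therefore uniform over arms satisfying (P1) with $y$ in any bounded set.

*Averaging over arms.* The variable $y$ has density $n^{-1/2}g(y/\sqrt n)$. By (P2), $g(y/\sqrt n)-g(0)\to0$ uniformly on bounded sets and over $\mathcal P$. By (6) and (8), arms with $|y|>y_0$ contribute at most $C_N/y_0$ to each of $\sqrt n\,\mathbb EX_n^2$ and $\sqrt n\,\mathbb E(\tau-1)$. Letting $n\to\infty$ and then $y_0\to\infty$, we obtain

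$$\sqrt n\,\mathbb EX_n^2\le g(0)\int\Bigl(1+\frac{C(1+y^2)}{b^2}\Bigr)v_N(y)\,dy+o(1),$$

$$\sqrt n\,\mathbb E(\tau-1)\le g(0)\int\mathbb E_y(\tau-1)\,dy+o(1).$$

Lemma 1, inequality (7), and $b^2=\log N$ give both bounds. ∎

*Proof of Theorem 1.* Fix $N$ for now. One pass uses at most $1+(N+2)(T-1)/(N-1)\le2T$ pulls, so the budget is never exceeded.

By Lemma 2, the means of the tiers telescope to $\mathbb E\,\Xi=2p_T-1$. Let $V$ be the variance of $\Xi$, and let $\mu$ be the expected cost of a pass. The terms of a pass are independent, and each fixed tier has bounded output and cost. Summing Lemma 2 over the $\log T/\log N$ tiers gives

$$V\le\Bigl(\frac{c^2}{\kappa}g(0)+\frac{C}{\sqrt{\log N}}+o(1)\Bigr)\log T,\qquad\mu\le\Bigl(\kappa g(0)+\frac C{\sqrt{\log N}}+o(1)\Bigr)\log T.$$

The number $\nu$ of passes is a bounded stopping time. Wald's identities give

$$\mu\,\mathbb E\nu\le B,\qquad\mathbb E\Bigl(\sum_{i\le\nu}(\Xi_i-\mathbb E\,\Xi)\Bigr)^2=V\,\mathbb E\nu.$$

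Let $\nu_0=\lceil(1-1/\log B)B/\mu\rceil$. If $\nu<\nu_0$, then the first $\nu_0-1$ members of the i.i.d. sequence of passes cost more than $B-2T$. Each cost lies in $[0,2T]$, so by Bernstein's inequality this has probability at most $\exp(-B/(CT\log^2B))=o(1/B)$. Since $\hat p\in[0,1]$,

$$\mathbb E(\hat p-p_T)^2\le\frac{V\,\mathbb E\nu}{4\nu_0^2}+o(1/B)\le(1+o(1))\frac{V\mu}{4B}+o(1/B).$$

It remains to bound the bias. The nonuniform Berry–Esseen inequality [Nagaev, 1965] states that, for an absolute constant $C_0$,

$$\left|\Pr\nolimits_Q\Bigl(\frac{S_T-T\theta}{\sigma\sqrt T}\le x\Bigr)-\Phi(x)\right|\le\frac{C_0\,\mathbb E_Q|Y-\theta|^3}{\sigma^3\sqrt T\,(1+|x|)^3}.$$

Taking $x=-\delta\sqrt T$ and integrating against $g\le M$ shows that $|p_T-\mathbb E\,\Phi(\delta\sqrt T)|\le C/T$. By (P2),

$$\bigl|\mathbb E\,\Phi(\delta\sqrt T)-p\bigr|=\left|\int_0^\infty\Phi(-x\sqrt T)\,[g(-x)-g(x)]\,dx\right|\le CT^{-(1+\beta)/2}.$$

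Hence $|p_T-p|\le CB^{-1/2}$. As $\log T\sim\log B/(1+\beta)$, we conclude that

$$\mathbb E(\hat p-p)^2\le\Bigl(K_\beta\,g(0)^2+\frac C{\sqrt{\log N}}+o(1)\Bigr)\frac{\log^2B}{B},$$

uniformly over $\mathcal P$ for each fixed $N$. Choose thresholds $B_N$, increasing to infinity, beyond which the $o(1)$ term is at most $1/N$. Any choice of $N\to\infty$ with $B_N\le B$ proves the theorem. ∎

### B.2 The Lower Bound

We build the prior, bound the information in one arm, and then prove Theorem 2. Implied constants in this subsection may depend on $P_0$.

Rescale the rewards so that $\sigma_0=1$; this changes neither $\delta$ nor $z_i$. Near zero, use the coordinate

$$w=\operatorname{sgn}(\xi)\sqrt{2A(\xi)}.$$

We have $A(\xi)=\xi^2/2+O(\xi^3)$ and $\delta=A'/\sqrt{A''}$. Thus $w$, $\xi$, and $\delta$ are smooth increasing functions of one another near zero, each vanishing there with derivative 1. The likelihood of $t$ rewards with sum $S$ is

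$$\ell(w)=\exp\bigl(S\xi(w)-tw^2/2\bigr).$$

Set

$$r=\frac1{\log B},\qquad\rho=r^4,\qquad\eta_0=\frac{\log B}{\sqrt B},\qquad h=\Bigl(\frac{\log^2B}{\sqrt B}\Bigr)^{1/(1+\beta)}.$$

Let $\chi$ be the trapezoid that vanishes outside $[h,\rho]$ and equals 1 on $[2h,\rho/2]$. For $|\eta|\le\eta_0$, define

$$u_0(w)=\frac{\chi(|w|)}{w},\qquad u(\delta)=u_0(w(\delta))\,w'(\delta),\qquad g_\eta=g_0+\eta u.$$

Since $u_0$ is odd, $\int u=0$. Also $|u|=O(1/h)$, and $u$ is $O(1/h^2)$-Lipschitz, so its $\beta$-Hölder constant is $O(h^{-1-\beta})$. Both the supremum and the Hölder constant of $\eta u$ are therefore $O(1/\log B)$.

For large $B$, it follows that $g_\eta$ is a density with $g_\eta(0)=g_0(0)$, and that it defines a population $P_\eta\in\mathcal P$. Its tail probability is

$$p_\eta=p_0+\eta L,\qquad L=\int_0^\infty u_0=\log(\rho/h)+O(1)\sim\frac{\log B}{2(1+\beta)}.$$

**Lemma 3.** *Uniformly over $t\ge1$, $S=z\sqrt t\in\mathbb R$, and $|\eta|\le\eta_0$,*

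$$\left|\frac{\int u\,\ell\,d\delta}{\int g_\eta\,\ell\,d\delta}\right|\le\frac{\sqrt t}{g_0(0)}\bigl(D(|z|)+o(1)\bigr).$$

*Proof.* By reflection, assume $S\ge0$. Then $\ell(w)\ge\ell(-w)$ for small $w>0$. The numerator lies in $[0,I_1]$, and the denominator is at least $(1-o(1))g_0(0)I_2$, where

$$I_1=\int_0^\rho\frac{\ell(w)-\ell(-w)}{w}\,dw,\qquad I_2=\int_{-r}^r\ell(w)\,dw.$$

On $[-r,r]$ we have $|\xi(w)-w|\le\gamma|w|$ with $\gamma=O(r)$. So for $0<w\le r$ and large $B$,

$$\ell(w)-\ell(-w)\le2\sinh\bigl((1+\gamma)Sw\bigr)e^{-tw^2/2}\le4Sw\,e^{2Sw}.\tag{9}$$

We bound $I_1/I_2$ in three cases.

*Case 1: $z\le r^{-1/4}$ and $t\ge r^{-3}$.* Differentiating in $x$ verifies the identity

$$\int_0^\infty\frac{2\sinh(xs)}{s}\,e^{-s^2/2}\,ds=\sqrt{2\pi}\int_0^xe^{s^2/2}\,ds.$$

Apply it with $x=(1+\gamma)z$. Since $\gamma(z+z^2)\to0$, (9) gives

$$I_1\le\sqrt{2\pi}\,e^{z^2/2}\bigl(D(z)+o(1)\bigr).$$

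Restrict $I_2$ to $|w|\sqrt t\le r^{-1/2}$, which is a subset of $[-r,r]$. There $\gamma S|w|\le\gamma r^{-3/4}\to0$. Also $r^{-1/2}-z\to\infty$. Hence

$$I_2\ge(1-o(1))\sqrt{2\pi/t}\;e^{z^2/2},$$

and $I_1/I_2\le\sqrt t\,(D(z)+o(1))$.

*Case 2: $z\le r^{-1/4}$ and $t<r^{-3}$.* Now $S\le r^{-7/4}$, so (9) gives $I_1=O(r^{9/4})$. On $[0,r^{3/2}]$ we have $\ell\ge e^{-1/2}$. Thus $I_1/I_2=O(r^{3/4})=o(1)$.

*Case 3: $z>r^{-1/4}$.* Let $a=\min(S/t,r)$. On $[a/2,a]$ we have $\log\ell(w)\ge(\frac12-\gamma)Sw\ge Sa/6$, so $I_2\ge\frac a2e^{Sa/6}$. Split $I_1$ at $a/24$. Use (9) below this point and $1/w\le24/a$ above it, to get

$$\frac{I_1}{I_2}\le8S\min(\rho/a,1)\,e^{-Sa/12}+\frac{24}{a}\mathbf 1\{a<24\rho\}.$$

If $a=r$, the right side is at most $96\rho/r^2=o(1)$. If $a=z/\sqrt t$, it is at most $\sqrt t\,(8ze^{-z^2/12}+24/z)=o(\sqrt t)$. ∎

*Proof of Theorem 2.* Draw $B$ arms in advance. Up to factors free of $\eta$, the likelihood of the transcript is $\prod_i\int g_\eta\ell_i\,d\delta$, where $\ell_i$ is the likelihood of the rewards seen from arm $i$. This is a positive polynomial in $\eta$ on $[-\eta_0,\eta_0]$. Its score is $\sum_is_i$, where

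$$s_i=\frac{\int u\,\ell_i\,d\delta}{\int g_\eta\ell_i\,d\delta}.$$

The arms are independent given the history, so $s_i$ is the posterior mean of the bounded variable $(u/g_\eta)(\delta_i)$. As pulls accumulate, each $s_i$ is therefore a martingale started at zero. Each pull changes only one of them, so these martingales are orthogonal. By Lemma 3 and $\sum_it_i\le B$, the Fisher information satisfies

$$\mathcal I(\eta)=\sum_i\mathbb E_\eta s_i^2\le\frac1{g_0(0)^2}\Bigl(\mathbb E_\eta\sum_it_iD(z_i)^2+o(B)\Bigr).$$

Give $\eta$ the prior density $\eta_0^{-1}\cos^2(\pi\eta/2\eta_0)$, whose own Fisher information is $\pi^2/\eta_0^2=o(B)$. The van Trees inequality [Gill and Levit, 1995] bounds the error of any estimator of a continuously differentiable target $\phi(\eta)$:

$$\mathbb E(\hat\phi-\phi(\eta))^2\ge\frac{(\mathbb E\,\phi'(\eta))^2}{\mathbb E\,\mathcal I(\eta)+\pi^2/\eta_0^2}\ge\frac{g_0(0)^2\,(\mathbb E\,\phi'(\eta))^2}{B\,(\mathcal D+o(1))}.\tag{10}$$

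Taking $\phi(\eta)=p_\eta$, so that $\phi'=L$, proves the displayed bound of the theorem.

Claim 1 follows from $\mathcal D\le c^{-2}$. For claim 2, an algorithm attaining the bound of Theorem 1 must have $\mathcal D\ge c^{-2}-o(1)$. On the set $\{z:||z|-c|>\zeta\}$, the supremum of $D^2$ is strictly below $c^{-2}$. The expected share of the budget spent on arms ending in that set must therefore vanish. ∎

### B.3 Newton-STAR

*Proof of Theorem 3.* We begin with the upper bound. Let $n_0=\lceil B^{1/3}\rceil$. By Chebyshev's inequality, for all $x$ and all $a>0$,

$$|\mathbb E\,\tilde p(x)-p(x)|\le Ma+\frac{\Lambda^2}{n_0a^2}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] gives $\Pr(\|\tilde p-\mathbb E\tilde p\|_\infty>a)\le2e^{-2n_0a^2}$. With $a=B^{-1/9}$, we get $\|\tilde p-p\|_\infty\le CB^{-1/9}$ outside an event of probability $o(1/B)$. The output is clipped, so that event contributes $o(1/B)$ to the error.

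Condition on an outcome of line 1 outside this event. Since $f\ge1/(2M)$ on a fixed neighborhood of $q$, the initial guess is within $CB^{-1/9}$ of $q$. For large $B$, it follows that $q\in I\subset[q-1/M,q+1/M]$ and

$$\sup_{x\in I}\bigl|1-f(x)/\hat f\bigr|\le CB^{-\beta/18}.$$

Consider one update from $x$ to $x^+$ with budget $B'$. Projection onto $I$ cannot increase the distance to $q$. By the mean value theorem,

$$|x^+-q|\le CB^{-\beta/18}|x-q|+|\hat p-p(x)|/\hat f.$$

Theorem 1 applies conditionally on $x$, and $g_x(0)=g_q(0)+o(1)$ uniformly on $I$. In the $L^2$ norm, we obtain

$$\|x^+-q\|_2\le CB^{-\beta/18}\|x-q\|_2+\bigl(\sqrt{K_\beta}\,\bar\sigma+o(1)\bigr)\frac{\log B'}{\sqrt{B'}}.$$

After the $\lceil9/\beta\rceil$ updates of line 3, the error is $O(\log^{3/2}B/\sqrt B)$. The last update has $B'=(1-o(1))B$ and contracts this error to $o(B^{-1/2})$. This proves the upper bound.

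For the lower bound, let $f_0$ be the given density and $q_0$ its quantile. Apply the construction of Appendix B.2 to the rewards $Y-q_0$. Here $w=\delta=(\theta-q_0)/\sigma$ and $g_0(0)=\sigma f_0(q_0)$. The perturbation vanishes for $|\delta|\le h$, so

$$p_\eta(x)=p_0(x)+\eta L\qquad\text{whenever }|x-q_0|\le\sigma h.$$

Since $\eta_0L=O(h^{1+\beta})=o(h)$, the perturbed quantile $q_\eta$ stays in this interval and solves $p_0(q_\eta)=\alpha-\eta L$. Consequently,

$$\frac{dq_\eta}{d\eta}=\frac{L}{f_0(q_\eta)}=(1+o(1))\frac{L}{f_0(q_0)}.$$

The density, its Hölder constant, and the quantile all change by $o(1)$, so the perturbed populations lie in $\mathcal Q$ for large $B$. Inequality (10) with $\phi(\eta)=q_\eta$ and $\mathcal D\le c^{-2}$ now gives

$$\mathbb E(\hat q-q_\eta)^2\ge(1-o(1))\frac{c^2\sigma^2L^2}{B}=\bigl(K_\beta\,\sigma^2-o(1)\bigr)\frac{\log^2B}{B}.\qquad∎$$
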